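\documentclass[11pt, leqno]{article}
\usepackage{amsmath, amsthm, amssymb, fullpage, cite}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\head}[1]{\medskip\par\textbf{#1}}
\newcommand{\step}[1]{\medskip\par\underline{#1}\par}

\title{Delay Stability under Max-Weight Scheduling Can Switch Doubly Exponentially Often with the Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the delay stability of a light-tailed flow depends on the arrival rates, in a single-hop queueing network under the Max-Weight policy. The set of feasible schedules is arbitrary. One flow has infinite variance and a finite moment of order $5/3$, and all other flows have bounded arrivals. In the examples of Markakis, Modiano, and Tsitsiklis, delay instability sets in once a linear threshold is crossed. We show that no description of this kind holds in general. For every $n$, we construct a network with polynomially many flows and schedules in which, as all rates are scaled by a common factor, the expected steady-state delay of a Bernoulli flow switches between finite and infinite at least $2^{2^n}$ times in every interval of traffic intensities of length $1/n$. Conversely, in a network with $F$ flows there are at most $2^{2^{O(F^2)}}$ switches along any segment of admissible rates. Finally, deciding delay stability in this setting is EXPTIME-complete, even if the schedules are listed explicitly and the traffic intensity is any fixed rational number in $(0,1)$.
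\end{abstract}

\section{Introduction}

We study the set of arrival rates at which a light-tailed flow has finite expected delay, when it shares a single-hop network with a heavy-tailed flow and service is allocated by the Max-Weight policy. The corresponding question for ordinary stability has a simple answer. Max-Weight stabilizes the network throughout the interior of the capacity polytope \cite{TE92}. Hence, stability is preserved when traffic is removed, and it can be tested by linear programming when the schedules are listed.

Markakis, Modiano, and Tsitsiklis \cite{MMT11} showed that delay stability is more delicate. A flow that can never be served together with a heavy-tailed flow is delay unstable at all rates. For other flows, the answer may depend on the rates: Propositions 1, 3, and 4 of \cite{MMT11} give linear thresholds above which such a flow is delay unstable, in a three-queue system, a $2\times2$ switch, and a ring. The three-queue threshold was shown to be sharp in \cite{MMT12}, for exponential-type light-tailed traffic.

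For general networks, the same authors \cite{MMT18} proved that a flow is delay unstable if its queue becomes positive in the fluid model started from a single large burst. They also developed piecewise linear Lyapunov functions that certify delay stability. Sharifnassab and Tsitsiklis \cite{ST23} characterized a robust form of delay stability through fluid models with jumps, and remarked that their condition appears hard to check. These criteria are implicit. They leave open whether they can be turned into explicit thresholds, and how complicated the resulting regions can be.

We answer these questions in a setting with a single heavy-tailed flow, which has a finite moment of order $5/3$, and bounded arrivals elsewhere. As in \cite{MMT11}, links have unit rate and the set of schedules is arbitrary. Our \textbf{main contributions} are the following.

i) We construct networks of size polynomial in $n$, in which a flow switches between delay stability and delay instability at least $2^{2^n}$ times in every interval of loads of length $1/n$. The same happens if only the rate of the heavy-tailed flow varies. The flow in question conflicts with no other flow.

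ii) We show that a network with $F$ flows allows at most $2^{2^{O(F^2)}}$ switches along a segment of rates. The worst case is therefore doubly exponential in a power of $F$.

iii) We show that deciding delay stability is EXPTIME-complete, at any fixed rational load. In particular, no polynomial-time test exists. This conclusion relies on no complexity-theoretic hypothesis.

Related phenomena are known in multiclass networks with routing. There, ordinary stability can be nonmonotone \cite{D97} or undecidable \cite{GK09}, and optimal control is EXPTIME-complete \cite{PT99}. In our setting there is no routing, the policy is fixed, and the network is always stable. Our construction has a clock with exponentially many phases that drives a small circuit. This architecture follows the hardness results of Fearnley and Savani for the simplex method \cite{FS15}. We also use the encoding of Turing machines by Siegelmann and Sontag \cite{SS95}, and the familiar device of producing oscillations by repeated folding, e.g., see \cite{T16}.

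The paper proceeds as follows. Section 2 presents the model and a fluid criterion for delay stability. Section 3 explains the results informally. Section 4 states the simulation theorem on which the lower bounds rest. Section 5 derives the results listed above, and Section 6 discusses their scope. The longer proofs are in the appendices.

\section{Model and Problem Formulation}

We use the model of \cite{MMT11}. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$th unit vector, and $u^+$ for $\max\{u,0\}$.

Time is slotted and there are $F$ flows. At the end of slot $t$, queue $f$ receives a file of $A_f(t)\in Z_+$ packets. Arrivals are IID over time and independent across flows, with rates $\lambda_f=E[A_f(0)]>0$. The vector of queue lengths is $Q(t)$. The set $S$ of \textbf{feasible schedules} is an arbitrary family of sets of flows, which we identify with vectors in $\{0,1\}^F$. In slot $t$, the \textbf{Max-Weight} policy picks uniformly at random a schedule $s\in S$ that maximizes $s\cdot Q(t)$, and removes one packet from each nonempty queue in it. Each queue is served in order of arrival.

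\head{Definition 1: (Traffic Intensity)} The traffic intensity, or load, of $\lambda$ is
\[
\rho(\lambda)=\inf\Big\{\sum_{s\in S}\pi_s \ \Big|\ \lambda\le\sum_{s\in S}\pi_s s,\ \ \pi\ge0\Big\}.
\]
A rate vector is admissible if it is positive and $\rho(\lambda)<1$.

\medskip The following assumption is \textbf{in force throughout the paper}.

\head{Assumption 1:} The rates are admissible. One flow $h$ has $E[A_h^2(0)]=\infty$ and $E[A_h^{5/3}(0)]<\infty$. All other flows have bounded arrivals.

\medskip For example, one may take $P(A_h(0)=b)$ proportional to $b^{-3}$ for $b\ge1$, and Bernoulli arrivals elsewhere. We denote by $m\ne h$ the flow whose delay is of interest.

\head{Definition 2: (Delay Stability)} A flow is delay stable if the steady-state delay of its files has finite mean, and delay unstable otherwise.

\head{Lemma 1:} \cite[Lemmas 1 and 2]{MMT11} Under Max-Weight, the empty state is positive recurrent, and the queue lengths and file delays converge in distribution. Flow $f$ is delay stable if and only if its steady-state queue length satisfies $E[Q_f]<\infty$.

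\medskip Let $\bar S$ consist of all subsets of feasible schedules, and let $\C$ be its convex hull. Let $\C(q)$ be the face of $\C$ on which $\mu\cdot q$ is maximized.

\head{Definition 3: (Fluid Trajectory)} A fluid trajectory is a nonnegative Lipschitz function $q(\cdot)$ with $\dot q(t)\in\lambda-\C(q(t))$ for almost all $t$. The \textbf{burst trajectory} is the fluid trajectory with $q(0)=e_h$.

\medskip Equivalently, time is shared among the schedules of maximum weight, and service can go unused only at empty queues. This description of the fluid model, and the qualitative properties below, are known; see \cite{MMT18,STG20}. We need explicit bounds.

\head{Lemma 2:} (a) Every initial state has a unique fluid trajectory. It is piecewise linear, with at most $J=2^{F(F+1)}$ pieces. Its norm is nonincreasing and reaches zero in finite time.

(b) Trajectories $q,q'$ with rates $\lambda,\lambda'$ satisfy $\|q(t)-q'(t)\|\le\|q(0)-q'(0)\|+t\|\lambda-\lambda'\|$.

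(c) For rational $\lambda$, the burst trajectory can be computed exactly, in time exponential in a polynomial of the input length.

\begin{proof} See Appendix 1.1. \end{proof}

\head{Lemma 3: (Fluid Criterion)} Flow $m$ is delay stable if and only if the burst trajectory satisfies $q_m(t)=0$ for all $t$.

\begin{proof} See Appendix 1.2. \end{proof}

The necessity of this condition is due to \cite{MMT18}. Sufficiency is shown in \cite{ST23} for a version of the condition that is robust to perturbations of the rates. Counting switches requires a criterion valid at every rate vector, which is why we include a proof. By Lemma 3, delay stability depends on the arrival distributions only through their rates.

\head{Definition 4: (Switches)} Flow $m$ switches at least $K$ times along a segment of admissible rate vectors if there are $K+1$ points, in order along the segment, at which it is alternately delay stable and delay unstable.

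\section{Overview of Main Results}

Let us start with the three-queue system of \cite{MMT11}, whose schedules are $\{1,2\}$ and $\{3\}$, and where flow 1 is heavy-tailed. A large file at queue 1 starves queue 3, until the two schedules have equal weight. The two weights then drain together. Queue 2 builds up during this second phase when
\[
2\lambda_2+\lambda_3-\lambda_1>1.
\]
As all rates are scaled up, flow 2 can only pass from delay stability to delay instability. One might expect larger networks to behave similarly, with more inequalities.

In fact, \textbf{the draining phase can carry out a computation}. In our networks, the heavy-tailed flow conflicts with a collection of auxiliary flows. While these are starved, their queues grow in proportion to their rates, so the rates determine the state from which draining starts. We arrange the schedules so that, during the draining phase, certain differences of queue lengths oscillate exponentially many times. These form a clock. Other differences act as registers. Each tick of the clock projects the vector of registers onto a half-space, and such projections suffice for exact piecewise linear arithmetic, up to a common scale factor.

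The computation can also measure the traffic. Arrivals continue while the queues drain, so two readings of the same quantity, taken at different times, reveal the load. At the end, the sign of one register determines whether Max-Weight uses, for a short while, schedules that omit flow $m$. If it does, then a file of size $b$ creates a backlog proportional to $b$ at queue $m$, for a time proportional to $b$. Since $b$ has infinite second moment, flow $m$ is delay unstable, however small the constants of proportionality are.

If the computation iterates the tent map $2^k$ times on the measured load, then its output changes sign on the order of $2^{2^k}$ times as the load varies. Thus, \textbf{adding traffic can restore delay stability, doubly exponentially many times}. For precise statements see Theorems 1 and 2.

\section{Computing with Max-Weight Scheduling}

We first specify the computations that a network will perform.

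\head{Definition 5: (Program)} A program has real registers $y_1,\ldots,y_d$, with $d\ge2$, a positive integer $k$, and three lists of instructions: a prologue, a loop, and an epilogue. The instructions are of the forms
\[
y_i\leftarrow y_j+y_l,\qquad y_i\leftarrow y_j-y_l,\qquad y_i\leftarrow y_j/2,\qquad y_i\leftarrow y_j^+ .
\]
On a real input $\xi$, the program starts from $y=(1,\xi,0,\ldots,0)$. It executes the prologue once, the loop $2^k$ times, and the epilogue once. It \textbf{accepts} if, at the end, $y_1>0$. Its size is $d+k$ plus the lengths of the three lists.

\head{Theorem 1: (Simulation)} Given a program and a positive integer $n$, one can construct, in time polynomial in $n$ and the size of the program, the following: a network consisting of flows $h$, $m$, and auxiliary flows; an explicit list of its schedules; and a positive rational vector $\bar\lambda$, indexed by the auxiliary flows. Let the auxiliary flows have rates $\sigma\bar\lambda$, and suppose that
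\begin{equation}\label{range}
\frac1n\le\sigma\le1,\qquad 0<\lambda_h\le\frac12,\qquad \lambda_h+\frac\sigma4\le\lambda_m<1.
\end{equation}
Then the traffic intensity equals $\lambda_m$. Moreover, there is a continuous function $\hat\xi(\lambda_h,\sigma)$, with
\[
\Big|\hat\xi(\lambda_h,\sigma)-\frac{\sigma}{1-\lambda_h}\Big|\le\frac1n,
\]
such that flow $m$ is delay unstable if and only if the program accepts $\hat\xi(\lambda_h,\sigma)$. Every flow shares a feasible schedule with $m$.

\begin{proof}
(Sketch) A signed variable is represented by the difference between the queue lengths of two groups of flows. After a change of time, these variables follow the subgradient flow of a convex piecewise linear function of our choice, with a small additional drift proportional to $\sigma/(1-\lambda_h)$. We choose a function that keeps each node of a circuit at or above its correct value, and pushes it down with a constant force. The coefficients that connect successive layers are small, so a node cannot disturb the values of earlier nodes. The outputs of the circuit move the half-spaces that act on the registers. For a formal proof see Appendix 2.
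\end{proof}

\section{Delay Stability Regions}

In a network given by Theorem 1, let $\lambda^*$ be the rate vector with $(\lambda_h,\lambda_m,\sigma)=(1/2,1,1)$. For $1/n\le\rho<1$, the vector $\rho\lambda^*$ satisfies Eq.~\eqref{range} and has traffic intensity $\rho$. For this vector, $\sigma/(1-\lambda_h)=2\rho/(2-\rho)$.

\subsection{The Main Result}

\head{Theorem 2: (Doubly Exponentially Many Switches)} For every $n\ge3$ there exist a network, whose numbers of flows and schedules are polynomial in $n$, and a rate vector $\lambda^*$ of traffic intensity one, with the following properties under Assumption 1.

(a) Let $\lambda=\rho\lambda^*$. As $\rho$ ranges over any closed interval of length $1/n$ in $(0,1)$, flow $m$ switches at least $2^{2^n}$ times.

(b) The rates of all flows other than $h$ can be fixed so that the traffic intensity is $3/4$ for all $\lambda_h\in(0,1/2]$, and flow $m$ switches at least $2^{2^n}$ times as $\lambda_h$ ranges over any closed interval of length $1/n$ in $(0,1/2]$.

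\begin{proof}
Consider the program with $k=n+3$ whose prologue sets a register $u$ to $\xi/4$, whose loop applies the tent map
\[
u\leftarrow 2u-4(u-1/2)^+,
\]
and whose epilogue sets $y_1\leftarrow u-1/2$. Constants are obtained from $y_1$, which equals 1 until the last instruction. Let $K=2^k$. For $0\le i\le 2^K$, the $K$th iterate of the tent map sends $i2^{-K}$ to 0 if $i$ is even, and to 1 if $i$ is odd. So the program accepts the input $4i2^{-K}$ exactly when $i$ is odd. Apply Theorem 1 to this program, with $8n$ in place of $n$.

For part (a), restrict $\rho$ to the upper half of the given interval, where Eq.~\eqref{range} holds. The function $2\rho/(2-\rho)$ has derivative at least 1. Hence $\hat\xi/4$, which takes values in $[0,1]$, increases between the two endpoints by at least
\[
\frac14\Big(\frac1{2n}-\frac2{8n}\Big)=\frac1{16n}.
\]
By continuity it attains, in order, at least $2^K/(16n)-1\ge2^{2^n}+1$ consecutive multiples of $2^{-K}$. At the corresponding loads, flow $m$ is alternately delay stable and delay unstable.

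For part (b), fix $\sigma=1$ and $\lambda_m=3/4$. The function $1/(1-\lambda_h)$ has derivative at least 1, and the same argument applies.
\end{proof}

At the points used in this proof the output of the program is $\pm1/2$, and the output is continuous in the rates. So the alternation takes place between intervals of positive length.

\head{Corollary 1: (No Closed-Form Thresholds)} For the network of Theorem 2, suppose that delay stability of flow $m$ is equivalent, at all admissible rates, to a Boolean combination of polynomial inequalities in $\lambda$. Then the degrees of the polynomials add up to at least $2^{2^n-1}$.

\begin{proof}
Restrict the polynomials to the line $\rho\lambda^*$, and discard those that vanish identically. Their signs are constant between consecutive roots, so each root accounts for at most two switches.
\end{proof}

Theorem 1 also allows the dependence on the load to be prescribed.

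\head{Proposition 1: (Prescribed Regions)} Let $K_0$ and $K_1$ be disjoint, nonempty, compact subsets of $(0,1]$. There exist a network and a rate vector $\lambda^*$ of traffic intensity one such that, at rates $\rho\lambda^*$ with $\rho<1$, flow $m$ is delay stable for $\rho\in K_0$ and delay unstable for $\rho\in K_1$.

\begin{proof}
The images of $K_0$ and $K_1$ under $\rho\mapsto2\rho/(2-\rho)$ are disjoint and compact. Cover the second by finitely many open intervals, with dyadic centers $c_i$ and radii $a_i$, whose closures avoid the first. A program with an empty loop computes $\max_i\{a_i-|\xi-c_i|\}$. This function is negative on the first image and positive on the second. For large $n$, an error of $1/n$ in the input preserves these signs, and $K_0\cup K_1\subset[1/n,1]$. Apply Theorem 1.
\end{proof}

\head{Example 1:} There is a network in which a Bernoulli flow has infinite expected delay at every load in $[0.01,0.49]$, and finite expected delay at every load in $[0.51,1)$, with the proportions of the traffic held fixed.

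\subsection{An Upper Bound}

Theorem 2 gives networks with arbitrarily large $F$ and at least $2^{2^{F^c}}$ switches, for an absolute constant $c>0$. Only the power of $F$ can be improved.

\head{Theorem 3: (Upper Bound)} There is an absolute constant $C$ such that, in any network with $F$ flows and under Assumption 1, flow $m$ switches at most $2^{2^{CF^2}}$ times along any segment of admissible rates. If only $\lambda_m$ varies, it switches at most once.

\begin{proof}
Parametrize the segment affinely as $\lambda(u)$, $u\in[0,1]$. Let $q^0=e_h$. For $i=1,\ldots,J$, introduce a scalar $t_i\ge0$, a vector $q^i\ge0$, and a probability vector $(\pi_{i,s};\ s\in\bar S)$, and write $\mu^i=\sum_s\pi_{i,s}s$. Impose the conditions
\begin{gather*}
q^i=q^{i-1}+t_i(\lambda(u)-\mu^i),\qquad q^i_m=0,\qquad q^J=0,\\
(\mu^i-s)\cdot q^{i-1}\ge0,\qquad(\mu^i-s)\cdot q^i\ge0,\qquad\forall s\in\bar S.
\end{gather*}
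A solution describes a piecewise linear fluid trajectory from $e_h$ to 0, with $q_m\equiv0$. By Lemmas 2(a) and 3, a solution exists if and only if flow $m$ is delay stable at $\lambda(u)$.

These conditions amount to $2^{O(F^2)}$ weak polynomial inequalities of degree at most two, in $2^{O(F^2)}$ variables, including $u$. By Theorem 3 of \cite{M64}, a subset of $\mathbb R^a$ defined by weak polynomial inequalities whose degrees add up to $b$ has at most $\frac12(2+b)(1+b)^{a-1}$ connected components. Projection onto $u$ does not increase their number. So the delay stable values of $u$ form at most $2^{2^{O(F^2)}}$ intervals, each of which accounts for at most two switches.

For the last claim, suppose that $q_m\equiv0$ along the burst trajectory. If $\lambda_m$ is decreased, the same function remains a fluid trajectory, with more unused service at queue $m$. So delay stability is preserved.
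\end{proof}

Thus, a single threshold in a flow's own rate, as in \cite{MMT11}, is a general fact. The complexity lies in the dependence of this threshold on the other rates.

\subsection{The Complexity of Delay Stability}

Consider the following decision problem. The input is a list of schedules, an admissible rational rate vector written in binary, and flows $h$ and $m$. The question is whether flow $m$ is delay stable under Assumption 1.

\head{Theorem 4: (Complexity)} This problem is EXPTIME-complete. It remains so if the traffic intensity is required to equal a fixed rational $\rho\in(0,1)$.

\begin{proof}
Membership follows from Lemmas 2(c) and 3. For hardness, fix a one-tape Turing machine, with symbols 0 (blank) and 1, that decides a suitably encoded EXPTIME-complete language within $2^k$ steps, where $k$ is polynomial in the input length. We let its halting states be absorbing.

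We use a variant of the encoding in \cite{SS95}. Each state has a register holding its indicator. Each half of the tape, $b_1b_2\ldots$, is stored as $u=\sum_i2b_i4^{-i}\in[0,2/3]$. The first symbol is
\[
b_1=(4u-1)^+-(4u-2)^+.
\]
Removing it gives $4u-2b_1$, and prepending a symbol $b$ gives $(u+2b)/4$. The product of an indicator $c$ and a number $u\in[0,1]$ is $(c+u-1)^+$. So a fixed list of instructions can compute the indicator of each state-symbol pair, multiply it by the configuration that this pair would produce, and add the results. This list is the loop. The prologue writes the initial configuration, ignoring $\xi$. The epilogue copies the indicator of the rejecting state to $y_1$.

Apply Theorem 1 with $n=\lceil1/\rho\rceil$, and use the rates $\rho\lambda^*$. This takes polynomial time, and flow $m$ is delay stable if and only if the machine accepts.
\end{proof}

By the time hierarchy theorem, the problem has no polynomial-time algorithm.

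\section{Discussion}

The explicit thresholds of \cite{MMT11} do not extend to the class of networks considered in that paper. This is so even when a single fluid trajectory decides delay stability. The irregularity is caused by the policy. By Theorem 3 of \cite{MMT11}, the Max-Weight-$\alpha$ policy with $\alpha_h=2/3$, and all other parameters equal to 1, keeps flow $m$ delay stable at all admissible rates in the same networks.

Our examples are worst-case constructions. They use the freedom to choose the schedules arbitrarily, and the backlog of flow $m$ can be a doubly exponentially small fraction of the burst that causes it. They limit what an exact theory of delay stability can deliver, and do not predict delays over practical time horizons.

Several questions remain. We do not know whether similar behavior occurs in input-queued switches, or when the schedules are the independent sets of a conflict graph. The powers of $F$ in Theorems 2 and 3 do not match. Finally, our results need Assumption 1; for sufficiently heavy tails, several bursts can act together \cite{ST23}, and the burst trajectory no longer decides delay stability.

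\section*{Appendix 1 - Background Material}

Since $\lambda>0$ and $\lambda/\rho(\lambda)\in\C$, there is some $\gamma\in(0,1)$ such that
\begin{equation}\label{margin}
(\lambda-\mu)\cdot q\le-\gamma\|q\|,\qquad\forall q\ge0,\ \mu\in\C(q).
\end{equation}
Also, by the definition of $\C(q)$,
\begin{equation}\label{mono}
(\mu-\mu')\cdot(q-q')\ge0,\qquad\forall\mu\in\C(q),\ \mu'\in\C(q').
\end{equation}

\subsection*{1.1 \ \ Proof of Lemma 2}

Part (b) follows by differentiating $\|q-q'\|^2$ and using Eq.~\eqref{mono}. It implies uniqueness on every interval $[0,t]$. By Eq.~\eqref{margin}, the norm of a trajectory decreases at rate at least $\gamma$, until it vanishes.

We construct the trajectory piece by piece. At a state $q$, let $\mu$ be the point of $\C(q)$ closest to $\lambda$, and let $v=\lambda-\mu$. Every $s\in\C(q)$ has $(s-\mu)\cdot v\le0$. So $\mu\in\C(q+tv)$ for all $t\ge 0$ up to the positive, possibly infinite, time
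\[
t^*=\min\Big\{\frac{(\mu-s)\cdot q}{(s-\mu)\cdot v}\ \Big|\ s\in\bar S,\ (s-\mu)\cdot v>0\Big\}.
\]
If $t^*$ is finite, the face $\C(q+t^*v)$ contains both $\mu$ and some $s$ with $(s-\mu)\cdot v>0$. It is therefore strictly closer to $\lambda$ than $\C(q)$. Hence, no face is repeated when we iterate. A face is determined by its affine hull, which is spanned by at most $F+1$ points of $\{0,1\}^F$. So there are at most $J$ pieces. The trajectory stays nonnegative, because $q_f<0$ would force $\mu_f=0$ and $\dot q_f>0$. This proves (a).

Each $\mu$ above is the projection of $\lambda$ onto the affine hull of a face. It has polynomially many bits, and can be found in exponential time by convex quadratic programming. Each piece multiplies $q$ by a rational matrix with polynomially many bits. After at most $J$ pieces, all numbers have at most exponentially many bits. This proves (c).

\subsection*{1.2 \ \ Proof of Lemma 3}

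In this proof, $C$ denotes constants that depend only on the network and the arrival distributions. Let $p=5/3$. Condition on the current state $Q$ and on the vector $\mu\in\C(Q)$ of actual departures. The next state is $Q'=\bar Q+\zeta$, where $\bar Q=Q+\lambda-\mu$ and $\zeta=A-\lambda$. Here $E[\zeta]=0$ and $E\|\zeta\|^p<\infty$.

Let $y(\cdot)$ be any fluid trajectory. By Eq.~\eqref{mono}, the derivative of $\|Q+t(\lambda-\mu)-y(t)\|^2$ is at most $2tF$. Therefore,
\begin{equation}\label{onestep}
\|\bar Q-y(1)\|^2\le\|Q-y(0)\|^2+F.
\end{equation}
Since the gradient of $\|x\|^p$ is H\"older continuous with exponent $p-1$, we also have
\begin{equation}\label{holder}
\|x+u\|^p\le\|x\|^p+p\|x\|^{p-2}x\cdot u+C\|u\|^p,
\end{equation}
where the middle term is zero if $x=0$. Let $q(\cdot)$ be the burst trajectory.

\step{Necessity}
Suppose that $q_m\ge2a>0$ on an interval $[t_1,t_2]$ of positive length. Start the network at $be_h$. The function $bq(t/b)$ is a fluid trajectory. By Eqs.~\eqref{onestep} and \eqref{holder}, the process $\|Q(t)-bq(t/b)\|^p-Ct$ is a supermartingale. Optional stopping gives
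\[
P\Big(\max_{t\le bt_2}\|Q(t)-bq(t/b)\|\ge ab\Big)\le\frac{Cbt_2}{(ab)^p}\le\frac12,
\]
for all $b$ above some $b_0$. Outside this event, the network does not empty by time $bt_2$, because $\|q\|\ge2a$ on $[0,t_2]$. Moreover, $Q_m\ge ab$ throughout $[bt_1,bt_2]$.

From the empty state, the network moves to $be_h$ with probability $P(A_h(0)=b)\prod_{f\ne h}P(A_f(0)=0)$. The product is positive, as all rates are less than one. So the expected sum of $Q_m$ over a regeneration cycle is at least a positive multiple of $\sum_{b\ge b_1}b^2P(A_h(0)=b)=\infty$, for some $b_1$. The renewal reward formula gives $E[Q_m]=\infty$.

\step{Sufficiency}
Suppose that $q_m\equiv0$. Let $\Delta(x)$ be the distance from $x$ to the cone
\[
\Gamma=\{bq(t)\mid b\ge0,\ t\ge0\}.
\]
Then $Q_m\le\Delta(Q)\le\|Q\|$. Fluid trajectories that start in $\Gamma$ stay there, so Eq.~\eqref{onestep} gives $\Delta(\bar Q)^2\le\Delta(Q)^2+F$. The cone contains $A_he_h$, and the other arrivals are bounded, so that
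\begin{equation}\label{bigjump}
\Delta(Q')\le\|Q\|+C.
\end{equation}

Let $V(x)=\Delta(x)^2\|x\|^{1/3}$. Write $\Delta=\Delta(Q)$ and $R=\|Q\|$, and suppose that $R\ge\sqrt F$. Let $w$ be $\bar Q$ minus a nearest point of the closure of $\Gamma$, so that $\|w\|\le2R$. Using Eq.~\eqref{margin} and the concavity of $u^{1/6}$ for the second line, we have
\begin{align*}
\Delta(Q')^2&\le\Delta^2+2w\cdot\zeta+F+\|\zeta\|^2,\\
\|Q'\|^{1/3}&\le R^{1/3}-\frac\gamma3R^{-2/3}+\frac13R^{-5/3}Q\cdot\zeta+CR^{-5/3}(1+\|\zeta\|^2).
\end{align*}
Let $g=2R^{1/3}w+\frac13\Delta^2R^{-5/3}Q$, and note that $\|g\|\le CR^{4/3}$. We claim that
\begin{equation}\label{Vdrift}
V(Q')\le V(Q)-\frac\gamma3\Delta^2R^{-2/3}+g\cdot\zeta+CR^{2/3}(1+\|\zeta\|^{5/3}).
\end{equation}
If $\|\zeta\|\le R$, multiply the two preceding inequalities. The terms other than the first three on the right of Eq.~\eqref{Vdrift} are at most $CR^{1/3}(1+\|\zeta\|^2)$, which suffices. If $\|\zeta\|>R$, Eq.~\eqref{bigjump} gives $V(Q')\le CR^2\|\zeta\|^{1/3}$. Both this quantity and $|g\cdot\zeta|$ are at most $CR^{2/3}\|\zeta\|^{5/3}$, and the first two terms on the right have a nonnegative sum. The claim follows.

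Take expectations, and use $\Delta^2R^{-2/3}\ge2\Delta-R^{2/3}$. The expected increment of $V$ is at most $-\frac{2\gamma}3\Delta+CR^{2/3}$. By Eqs.~\eqref{margin} and \eqref{holder}, that of $\|Q\|^{5/3}$ is at most $-\gamma R^{2/3}+C$. Hence, for a large constant $C'$, the nonnegative function $V(Q)+C'\|Q\|^{5/3}$ has expected increment at most
\[
-\frac{2\gamma}3\Delta(Q)+C.
\]
By Eq.~\eqref{bigjump}, enlarging $C$ extends this bound to the finitely many states with $R<\sqrt F$. Summing over time shows that the time averages of $E[\Delta(Q(t))]$ are bounded. Convergence in distribution and Fatou's lemma give $E[Q_m]\le E[\Delta(Q)]<\infty$ in steady state. Lemma 1 completes the proof.

\section*{Appendix 2 - Proof of Theorem 1}

Let $\eta=1/(C_0n)$, where $C_0\ge100$ is a sufficiently large absolute integer. The constants in the $O(\cdot)$ notation are absolute, and do not depend on $C_0$. Write $\xi=\sigma/(1-\lambda_h)\in(0,2]$. At the start of the prologue we insert the operation
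\begin{equation}\label{preamble}
y_2\leftarrow256(y_1-y_2),
\end{equation}
which takes nine instructions. Steps 1--3 construct the network, and Steps 4--7 analyze its burst trajectory. Statements about derivatives hold almost everywhere.

\step{Step 1: instructions as projections}
We implement each instruction, up to a positive factor common to all registers, by orthogonal projections onto half-spaces $\{y\mid w\cdot y\le0\}$. Each $w$ has one or two nonzero entries, equal to $\pm1$.

The choice $w=-e_i$ replaces $y_i$ by $y_i^+$. Using $w$ and then $-w$ projects onto the hyperplane $w\cdot y=0$. So we can clear a register, and can apply either of the maps
\[
(y_i,y_j)\mapsto\Big(\frac{y_i+y_j}2,\frac{y_i+y_j}2\Big),\qquad(y_i,y_j)\mapsto\Big(\frac{y_i-y_j}2,\frac{y_j-y_i}2\Big).
\]
Add three scratch registers, which are zero between instructions. To halve a register, average it with the third scratch register, and clear the latter. To double a register, up to a common factor, halve all the others. To copy a register into an empty one, average the two and double both.

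To execute an instruction, copy its operands into the first two scratch registers, and compute the result there. Then clear the destination, copy the result into it, and clear the scratch registers. This takes $O(d)$ projections. All operations are positively homogeneous, so the common factors do not affect acceptance. From now on, the three lists consist of projections.

\step{Step 2: the clock circuit}
Let $K$ be the number of projections executed in a run, counting the loop $2^k$ times, and let $M=4(K+1)/\eta$. Assign the \emph{tick} $M/2+i$ to the $i$th projection executed. Each position $j$ in the three lists defines a \emph{gate}, with a vector $w_j$ and a set $I_j$ of ticks. The set $I_j$ is a singleton, or an arithmetic progression with $2^k$ terms.

Add two \emph{loading} gates, one with $w_j=-e_2$ and $I_j=\{1\}$, and one with $w_j=-e_1$ and $I_j=\{M/4\}$. Let $\iota_j=1$ for the loading gates, and $\iota_j=0$ for the others. The sets $I_j$ are disjoint, and are contained in $\{1,\ldots,3M/4-1\}$.

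For real variables $z>0$ and $r$, define the clock reading and the gate functions
\begin{equation}\label{gates}
c=M\Big(1-\frac rz\Big),\qquad p_j^*(z,r)=z\big(32\,\dist(c,I_j)-\iota_j\big).
\end{equation}
These functions can be computed from $(z,r)$ by polynomially many additions, subtractions, and absolute values. Indeed, $zc=M(z-r)$, and integer multiples are obtained from binary expansions. For a singleton, $z\,\dist(c,\{a\})=|zc-az|$. For $I=\{a+bi\mid0\le i<2^k\}$, let
\[
v_0=2zc-\big(2a+(2^k-1)b\big)z,\qquad v_i=|v_{i-1}|-2^{k-i}bz,\quad i=1,\ldots,k.
\]
Each step folds the progression about its center and recenters it, so $|v_k|=2z\,\dist(c,I)$.

By inserting copies, arrange this computation in layers $0,\ldots,\ell$. Layer 0 is $(z,r)$, and layer $\ell$ has one node for each gate. Each node $i$, in layers $1,\ldots,\ell$, is the larger of two possibly equal linear forms $f_i,f_i'$ in the previous layer. The coefficients of each form are integers, whose absolute values add up to at most 2.

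Let $x=(z,r,u,y)$ collect the two inputs, a variable $u_i$ for each node, and the registers. We write $p_j$ for the variable $u_i$ of gate $j$. The dimension $N$ of $x$ is polynomially bounded. Set
\[
L=10N,\qquad\kappa=\frac\eta{4L},\qquad G=20L,\qquad D=\frac{4NG^2}{\kappa^2\eta},\qquad\delta=\frac1{\kappa D}.
\]
The \emph{target} of node $i$ is $U_i(x)=\kappa\max\{f_i(x),f_i'(x)\}$. If all nodes in the layers before $\ell$ equal their targets, then the target of gate $j$ is $\kappa^\ell p_j^*(z,r)$. Let $x^0$ be the point at which $z=r=1$, $y=0$, and every node equals its target. Its entries lie in $[-1,1]$ and have polynomially many bits.

\step{Step 3: the network}
Consider the \emph{node constraints} and the \emph{register constraints}
\[
\kappa f_i(x)-u_i\le0,\qquad\kappa f_i'(x)-u_i\le0;\qquad\qquad w_j\cdot y-p_j\le0.
\]
Let $\mathcal A$ consist of their coefficient vectors and the zero vector, and let $\phi(x)=\max_{a\in\mathcal A}a\cdot x$. At $x^0$ we have $c=0$ and all $p_j>0$, so $\phi(x^0)=0$. Let $v$ be the vector with ones in the coordinates $u_i$ and zeros elsewhere. For $a\in\mathcal A$, call the vectors
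\[
v+4e_r+La,\qquad v+2e_r+La
\]
\emph{ordinary}, and the vector
\[
v+3e_r+e_{y_1}+La
\]
\emph{special}. The entries of any such vector $g$ are integer multiples of $\kappa$, and $|g_i|\le L+4\le G/10$.

For every coordinate $i$ of $x$, create two groups, $(i,+)$ and $(i,-)$, of $D$ auxiliary flows each, indexed modulo $D$. For every ordinary or special $g$, and every residue $j$ modulo $D$, create an \emph{auxiliary schedule}. In each group $(i,\pm)$, it serves the $(G\pm g_i)/\kappa$ consecutive flows starting from $j$. It also serves $m$ if $g$ is ordinary, but not if $g$ is special. The only other schedule is $\{h,m\}$.

Let $H_i=G$ for the coordinate $y_1$, and $H_i=2G$ for all other coordinates. Each flow of group $(i,\pm)$ has rate
\begin{equation}\label{rates}
\sigma\bar\lambda_{i\pm}=\frac{\sigma\delta}{16}(H_i\pm x_i^0)\ \in\ \Big(0,\frac3{16}\sigma\delta G\Big].
\end{equation}
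The construction takes polynomial time, and every flow shares a schedule with $m$.

Use the $D$ shifts of one ordinary schedule equally, for a total fraction $\sigma/4$ of the time. This gives each auxiliary flow a service rate of at least $0.9\,\sigma\delta G/4$, which exceeds its arrival rate. Use $\{h,m\}$ for a fraction $\lambda_m-\sigma/4\ge\lambda_h$ of the time. All rates are then covered, so $\rho(\lambda)\le\lambda_m$. The reverse inequality is immediate.

\step{Step 4: the fluid equations}
The \emph{reduced network} is obtained by deleting flow $m$ and the special schedules. This step applies to its burst trajectory. It also applies to the burst trajectory of the full network, under the hypothesis that $q_m\equiv0$.

The network is invariant under a simultaneous cyclic shift of all groups. By uniqueness, all queues in group $(i,\pm)$ have a common length $q_{i\pm}$. Let $W(t)$ be the largest weight of an auxiliary schedule, and $\theta(t)$ the fraction of time given to auxiliary schedules. Averaging over a nonempty group gives
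\begin{equation}\label{group}
\dot q_{i\pm}=\sigma\bar\lambda_{i\pm}-\theta\delta(G\pm\bar g_i),
\end{equation}
where $\bar g(t)$ is the average of the vectors $g$ in use. In all cases, $|\dot q_{i\pm}|\le2G\delta$. An auxiliary schedule contains $2NG/\kappa$ auxiliary flows, so
\[
|\dot W|\le4NG^2\delta/\kappa=\eta.
\]

Initially, only the schedule containing $h$ is used, and $q_{i\pm}(t)=t\sigma\bar\lambda_{i\pm}$. This lasts until the time $t_0$ at which $q_h=W$. This time is positive, and continuous in $(\lambda_h,\sigma)$. The equality $q_h=W$ then persists. Indeed, if $q_h>W$, then $\theta=0$, so $q_h$ decreases and $W$ increases. If $q_h<W$, then $\theta=1$, so $q_h$ increases and, by Eqs.~\eqref{rates} and \eqref{group}, $W$ does not. Consequently, from $t_0$ until the network empties, $\lambda_h-(1-\theta)=\dot W$, and
\begin{equation}\label{theta}
|\theta-(1-\lambda_h)|\le\eta.
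\end{equation}
In particular, $\theta\ge1/3$. Every nonempty group is therefore served at rate at least $0.3\,\delta G$, which exceeds its arrival rate. So \emph{a group that empties after $t_0$ stays empty}.

Let $\beta=t_0\sigma\delta/16$. Define $b_i$ and $x_i$ at all times, and a new time variable $\tau$ after $t_0$, by
\[
q_{i\pm}=\beta(b_i\pm x_i),\qquad\tau=\frac\delta\beta\int_{t_0}^t\theta(s)\,ds.
\]
An auxiliary schedule with vector $g$ has weight $(2\beta/\kappa)(G\sum_ib_i+g\cdot x)$. So the vectors in use maximize $g\cdot x$. Let $T$ be the first value of $\tau$ at which a group empties. From now on, dots denote derivatives with respect to $\tau$. On $[0,T]$, Eq.~\eqref{group} becomes
\begin{equation}\label{ode}
\dot x=\epsilon x^0-\bar g,\quad x(0)=x^0;\qquad\qquad\dot b_i=\epsilon H_i-G,\quad b_i(0)=H_i,
\end{equation}
where $\epsilon=\sigma/(16\theta)$. By Eq.~\eqref{theta}, $0\le\epsilon\le1/4$ and $|\epsilon-\xi/16|\le\eta$. In particular, $|\dot x_i|\le2L$.

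For the coordinate $y_1$, we have $G(1-\tau)\le b_{y_1}\le G(1-3\tau/4)$. So $T\le4/3$, and $|x_i|\le3L=0.15\,G$ on $[0,T]$. Every other coordinate has $b_i\ge b_{y_1}+G$. We conclude that $T>1/2$, and that \emph{a group that empties at time $T$ is one of the two groups of $y_1$}.

\step{Step 5: the reduced network executes the program}
Consider the reduced network, for $\tau\in[0,T]$. Here
\[
\bar g=v+\omega e_r+L\bar a,
\]
where $\omega\in[2,4]$, with $\omega=4$ when $r>0$, and $\bar a$ is a convex combination of vectors $a\in\mathcal A$ with $a\cdot x=\phi(x)$.

\smallskip\emph{(i) All constraints hold.} Every nonzero $a\in\mathcal A$ has $a\cdot v\le-1/2$. So, when $\phi(x)>0$, we have $\|\bar a\|\ge1/(2\sqrt N)$. Also, $\|\epsilon x^0-v-\omega e_r\|\le5\sqrt N$. At almost every time, the derivative of $\phi(x)$ equals $a\cdot\dot x$ for every maximizing $a$. Thus, when $\phi(x)>0$,
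\[
\frac{d}{d\tau}\phi(x)=\bar a\cdot\dot x\le\|\bar a\|\big(5\sqrt N-L\|\bar a\|\big)\le0.
\]
Hence $\phi(x)\equiv0$, and only constraints that hold with equality contribute to $\bar a$.

\smallskip\emph{(ii) The clock advances.} The appearances of a variable in the forms $f_i,f_i'$ contribute at most $2\kappa L\le\eta$, in absolute value, to its derivative. Therefore,
\begin{equation}\label{zr}
|\dot z-\epsilon|\le\eta,\qquad|\dot r-\epsilon+\omega|\le\eta.
\end{equation}
So $z\in[1/2,2]$, while $r$ is strictly decreasing and reaches zero before time $1/3$. While $r>0$, we have $\dot rz-r\dot z<0$. Thus, $c$ increases strictly from 0 to $M$, and afterwards stays above $M$.

\smallskip\emph{(iii) The nodes before the last layer equal their targets.} By (i), $u_i\ge U_i(x)$. The target changes at rate at most $2\kappa\cdot2L=\eta$. When $u_i>U_i(x)$, the constraints of node $i$ do not contribute to $\bar a$, so $\dot u_i\le1/4-1+\eta$. The gap $u_i-U_i(x)$ starts at zero and decreases whenever it is positive. Hence it vanishes identically. In particular, the target of gate $j$ is $\kappa^\ell p_j^*(z,r)$.

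\smallskip\emph{(iv) The gates equal their targets.} We argue up to the first time, if any, at which $\|y\|=4\kappa^\ell$; we show in (v) that there is no such time. If $\dist(c,I_j)\ge1/2$, then Eq.~\eqref{gates} gives
\[
p_j\ge7.5\,\kappa^\ell>4\sqrt2\,\kappa^\ell\ge w_j\cdot y.
\]
So at most one register constraint holds with equality, namely that of the gate with $\dist(c,I_j)<1/2$.

Suppose that $p_j$ exceeds its target. Then $\dot p_j\le-3/4+\nu$, where $\nu\ge0$ is the coefficient of its register constraint in $L\bar a$. If this constraint is slack, $\nu=0$. At almost every time at which it holds with equality, $\dot y=-\nu w_j$ and $\dot p_j=w_j\cdot\dot y\le-\nu$. In both cases, $\dot p_j\le-3/8<-\eta$. As in (iii), it follows that $p_j=\kappa^\ell p_j^*(z,r)$.

\smallskip\emph{(v) Each tick performs its projection.} The \emph{window} of a tick $i\in I_j$ is the time interval on which $|c-i|\le1/2$. By (ii), the windows occur in the order of the ticks. Outside the windows, $y$ is constant. Within the window of $i$, we have $w_j\cdot y\le p_j$; the vector $y$ moves only in the direction $-w_j$, and only when equality holds. (This is a one-dimensional instance of the sweeping process of \cite{M77}.) Hence, if the window starts at $\tau_0$,
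\[
w_j\cdot y(\tau)=\min\Big\{w_j\cdot y(\tau_0),\ \min_{\tau_0\le s\le\tau}p_j(s)\Big\}.
\]
For a loading gate, the minimum of $p_j$ over the window is $-\kappa^\ell\hat z$, for some $\hat z$ between the smallest and largest values of $z$ in that window. After the two loading windows, therefore,
\begin{equation}\label{loaded}
y=\kappa^\ell(\hat z_1,\hat z_2,0,\ldots,0),
\end{equation}
where $\hat z_2$ comes from tick 1, and $\hat z_1$ from tick $M/4$. For any other gate, the minimum is zero. So $y$ moves along a straight line to its projection onto $\{y\mid w_j\cdot y\le0\}$, and its norm does not increase. It follows that $\|y\|\le2\sqrt2\,\kappa^\ell$ throughout, as promised in (iv).

All windows end by the time that $c=3M/4$. Until that time,
\begin{equation}\label{sep}
r\ge z/4\ge1/8>|y_1|.
\end{equation}
From that time until $T$, the register constraints are slack and $y$ is constant. In view of Eqs.~\eqref{preamble} and \eqref{loaded}, the final value of $y_1$ is positive if and only if the original program accepts the input
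\[
\hat\xi=256\big(1-\hat z_2/\hat z_1\big).
\]

\step{Step 6: the input of the program}
The quantity $\hat\xi$ is defined through the reduced network, so it depends only on $(\lambda_h,\sigma)$. While $r>0$, Eq.~\eqref{zr} gives
\[
z=1+\frac{\xi\tau}{16}+O(\eta),\qquad\frac{zc}M=z-r=4\tau+O(\eta).
\]
Eliminating $\tau$ yields $1/z=1-\xi c/(64M)+O(\eta)$. Since $M\ge1/\eta$, we obtain $\hat z_2=1+O(\eta)$ and $1/\hat z_1=1-\xi/256+O(\eta)$. So $\hat\xi=\xi+O(\eta)$, and $|\hat\xi-\xi|\le1/n$ if $C_0$ is large enough.

To prove continuity, consider the original time
\[
t_1=t_0+\frac{\beta}{10\,\delta(1-\lambda_h)},
\]
which is continuous in $(\lambda_h,\sigma)$. By Eq.~\eqref{theta}, it corresponds to $\tau=1/10+O(\eta)$, at which $0.3<c/M<0.45$. This is after the loading windows and before all the others, so Eq.~\eqref{loaded} holds at $t_1$. Thus, $\hat z_2/\hat z_1$ is a ratio of two fixed linear functions of $q(t_1)$, with a positive denominator. By Lemma 2(b), it is continuous in $(\lambda_h,\sigma)$.

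\step{Step 7: the delay stability of flow $m$}
Suppose that $q_m=0$. Since $\max\{4r,2r\}=3r+|r|$, some special schedule is strictly heavier than all ordinary ones if and only if $y_1>|r|$.

Suppose first that the program does not accept $\hat\xi$. Along the burst trajectory of the reduced network, $y_1=0$ up to time $t_0$, and Eq.~\eqref{sep} holds until $c=3M/4$. From then until $T$, we have $y_1\le0$. At time $T$, one of the two groups of $y_1$ is empty. Since $y_1\le0$, the group $(y_1,+)$ is empty, and by Step 4 it stays empty. So $y_1\le0$ at all later times as well.

Thus, $y_1\le|r|$ at all times, and the special schedules are never needed. All other schedules of the full network contain $m$. Hence the reduced trajectory, together with $q_m\equiv0$, is the burst trajectory of the full network. By Lemma 3, flow $m$ is delay stable.

Suppose now that the program accepts $\hat\xi$. In the reduced network, $y_1$ ends at a positive value, while $r$ decreases to zero. So there is a first time $\tau^*<1/3$ at which $y_1=r>0$, and at that time all register constraints are slack. By uniqueness, the burst trajectory of the full network agrees with the reduced one up to $\tau^*$.

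Assume, for a contradiction, that $q_m\equiv0$ in the full network. Then Step 4 applies to it. By continuity, for a short time after $\tau^*$, we have $r>0$, all groups are nonempty, and the register constraints are slack. During this time, Eq.~\eqref{ode} gives
\[
\dot y_1\ge-1,\qquad\dot r\le\frac14-2+\eta<-1.
\]
So $y_1>r>0$ on an interval of positive length. On this interval no ordinary schedule has maximum weight, and flow $m$ is served only through $\{h,m\}$. By Eqs.~\eqref{theta} and \eqref{range}, its service rate is at most
\[
1-\theta\le\lambda_h+\eta<\lambda_h+\frac\sigma4\le\lambda_m.
\]
This contradicts $q_m\equiv0$. By Lemma 3, flow $m$ is delay unstable. \qed

\end{document}
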